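# Information and Energy Transmission with Noisy Harvesting Samples: Minimax Information Loss over Phase-Noise and Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies simultaneous information and energy transmission when a harvesting function with $\lambda$ bounded derivatives is observed at $m$ evenly-spaced points in Gaussian noise. Earlier bounds on the information loss were deduced from the energy loss. We show that the two losses can differ by a power of $m$. For every channel and every rate below capacity, the minimax energy loss has order $r_m=(\log m/m)^{\lambda/(2\lambda+1)}$, so a faster rate stated by Seo and Varshney is unattainable. The information loss depends on the channel. We consider phase modulation with generalized Gaussian phase noise of shape $\nu\in(0,2]$, and periodic harvesting functions whose maximum exceeds the energy requirement by a small fixed margin. If $\nu<2$ and $\lambda\ge 2+2\nu$, the minimax information loss has order $m^{-1/2}$ for $\nu\le 1/4$, order $m^{-(\lambda+1-2\nu)/(2\lambda+1)}$ for $1/4<\nu<1/2$, and order $m^{-\lambda/(2\lambda+1)}$ for $\nu>1/2$. At $\nu=1/2$ our bounds differ by a factor $\log m$. In all remaining cases the order is $r_m$, as it is for the peak-limited AWGN channel under the same margin condition.

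## I. Introduction

In simultaneous information and energy transmission (SIET), one signal must carry a message and power its receiver. The tradeoff is described by the capacity-energy function [1], which depends on the harvesting function of the receiver's circuit. That function is usually known only from measurements.

Seo and Varshney [2] asked what is lost by designing from $m$ samples. For noisy samples of a function with $\lambda$ bounded derivatives, they state an energy loss of $O(m^{-(\lambda+1)/(2\lambda+3)})$. They transfer this rate to the information loss under a Lipschitz assumption on the capacity-energy function, and give no converse for noisy samples. Seo and Kim [3] treat harvesting functions of bounded variation, with inputs restricted to bounded densities. Their energy bound is optimal up to a logarithm for a certain channel, and they too bound the information loss through the energy loss. We know of no matching upper and lower bounds on the information loss from noisy samples.

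The goal of this work is to find how small that loss can be. We first show that the energy loss below capacity has the same order for all channels, and that this order is slower than the one stated in [2]. This step uses classical arguments for estimating the maximum of a function [7], [8].

Our main result, Thm. 5, concerns the information loss for phase modulation with generalized Gaussian phase noise, periodic harvesting functions, and a small fixed energy margin. The loss passes through four regimes as the noise density becomes smoother. In the best regime it is $m^{-1/2}$, the cost of learning a single number. The same orders govern the actual shortfall in rate and energy of the best sample-based codebook.

The regimes reflect how sharply an optimal input can concentrate. For noise of shape $\nu<1/2$, we construct optimal inputs that put mass $h^{1-2\nu}$ in an interval of length $h$, and we prove a matching regularity estimate for all harvesting functions with three bounded derivatives. The threshold $\nu=1/2$ is the classical one for finite Fisher information [9]. The threshold $\nu=1/4$ is where such a cluster becomes harder to measure than an average.

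Supports of optimal inputs have been studied since Smith [4]; see [5] for generalized Gaussian noise and [6] for a transition from discrete to continuous inputs under uniform noise. Here we need quantitative estimates that are uniform in the harvesting function. Ours is in the spirit of the Brézis–Kinderlehrer bounded-variation estimate for the obstacle problem [10], though our optimality condition is nonlinear and closer to the higher-order fractional problem of [11]. That one estimator can serve many smooth functionals is the plug-in property of [12]. One of our converses uses moment matching [13], [14] and positive quadrature [15].

Sec. II defines the problem, and Sec. III states the results and proves the energy bound. Secs. IV and V prove achievability and the converse for the information loss. Sec. VI concludes.

## II. Problem Formulation

Let $I(P)$ be the mutual information, in nats, of an input distribution $P$ on $\mathcal X=[0,1]$. Let $C_{\max}=\sup_P I(P)$ and $\langle f,P\rangle=\int f\,dP$. The capacity-energy and energy-capacity functions are
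$$C_\beta(B)=\sup_{\langle\beta,P\rangle\ge B}I(P),\qquad B_\beta(R)=\sup_{I(P)\ge R}\langle\beta,P\rangle ,$$
with $C_\beta(B)=0$ when no input is feasible.

Fix an integer $\lambda\ge1$. As in [2], $\Gamma^K$ consists of the functions with $\|\beta^{(j)}\|_\infty\le K$ for $0\le j\le\lambda$. We write $\Gamma^K_{\mathbb T}$ for the same class on the circle $\mathbb T=\mathbb R/\mathbb Z$. On $\mathbb T$, $|x|$ is the distance to $0$, and $f[k]$ is the $k$th Fourier coefficient of a function or measure. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the channel and on fixed parameters, but not on $m$ or $\beta$.

### A. Channels

We study the information loss for two channels.

- *Phase channel:* $Y=X+Z \bmod 1$, where $Z$ has density
$$w(z)\propto\sum_{j\in\mathbb Z}\exp\left(-|(z+j)/\tau|^\nu\right),\qquad \tau>0,\quad 0<\nu\le2 .$$
The input is a phase, so the harvesting class is $\Gamma^K_{\mathbb T}$.
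- *AWGN channel:* $Y=X+Z$ with $Z\sim\mathcal N(0,\tau^2)$. The harvesting class is $\Gamma^K$.

The density $w$ is even, absolutely continuous, smooth away from $0$, and has minimum $w_->0$ and maximum $w_+$. For $\nu\le1/2$ we have $|w'(z)|\asymp|z|^{\nu-1}$ and $|w''(z)|\asymp|z|^{\nu-2}$ near $0$. For $\nu>1/2$ we have $w'\in L_2$. The next lemma is proved in the Appendix.

**Lemma 1.** All $w[k]$ are positive. If $\nu<2$, then $w[k]\asymp(1+|k|)^{-1-\nu}$; if $\nu=2$, they decay faster than any power. For $\nu<1/2$, the kernel $\kappa=-w'*w'$ has the following properties.

1. $\kappa$ is $C^2$ on $\mathbb T\setminus\{0\}$, and for some $c_0>0$ it satisfies $\kappa''\ge-c_0$ and $|x|^{2\nu-1}\lesssim\kappa(x)+c_0$ there.
2. For $k\ge1$, $\kappa[k]\asymp k^{-2\nu}$ and $|\kappa[k+1]-\kappa[k]|\lesssim k^{-1-2\nu}$.
3. $\left|\sum_{k=1}^M\kappa[k]\sin2\pi kx\right|\lesssim|x|^{2\nu-1}$, uniformly in $M$.

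### B. Sampling and Losses

The samples are $T_j=\beta(x_j)+Z_j$ at $x_j=j/(m-1)$, $0\le j<m$, with $Z_j$ i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The minimax energy loss of [2] is
$$\bar\Delta_{\mathsf E}(R)=\inf_{\hat\beta_m}\sup_{\beta\in\Gamma^K}\mathbb E\,|B_\beta(R)-B_{\hat\beta_m}(R)| .$$

The worst-case information loss does not vanish if $B$ may equal $\max\beta$, and [2] recommends an energy margin for this reason. Accordingly, fix $0<B<K$ and $\delta>0$, and let $\mathcal G_\delta$ be the set of functions in the harvesting class with $\max\beta\ge B+\delta$. Define
$$\bar\Delta_{\mathsf I}=\inf_{\hat\beta_m}\sup_{\beta\in\mathcal G_\delta}\mathbb E\,|C_\beta(B)-C_{\hat\beta_m}(B)| .$$
We also measure the actual shortfall of a sample-based input distribution $\hat P$:
$$\bar\Delta_{\mathsf P}=\inf_{\hat P}\sup_{\beta\in\mathcal G_\delta}\mathbb E\left[(C_\beta(B)-I(\hat P))_++(B-\langle\beta,\hat P\rangle)_+\right].$$

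### C. Optimality Conditions

Consider either channel. Let $q_P$ be the output density of $P$, and set
$$H(P)=C_{\max}-I(P),\qquad U_P(x)=C_{\max}-D(q_{\delta_x}\|q_P),$$
where $\delta_x$ is a point mass. Then
$$H(P')=\langle U_P,P'\rangle+D(q_{P'}\|q_P).\tag{1}$$
For the phase channel, $q_P=w*P$ takes values in $[w_-,w_+]$, $H(P)=D(q_P\|1)$, and $U_P=w*\log q_P$. Since $(u\log u)''=1/u$, two output densities satisfy
$$\frac{\|q_1-q_2\|_2^2}{2w_+}\le D(q_1\|q_2)\le\frac{\|q_1-q_2\|_2^2}{2w_-}.\tag{2}$$

In both channels $I$ is weakly continuous and strictly concave. So for continuous $f$, the functional $I(P)+\langle f,P\rangle$ has a unique maximizer $P_f$. By the Kuhn–Tucker conditions, as in [4], $P=P_f$ if and only if $f-U_P$ attains its maximum at every point of $\operatorname{supp}P$. With (1), this gives, for all $P$,
$$I(P)+\langle f,P\rangle\le I(P_f)+\langle f,P_f\rangle-D(q_P\|q_{P_f}).\tag{3}$$

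If $\beta$ is continuous and $\max\beta\ge B+\delta$, Lagrange duality gives $t\ge0$ such that $P^*=P_{t\beta}$ attains $C_\beta(B)$ and, for all $P$,
$$I(P)+t(\langle\beta,P\rangle-B)\le C_\beta(B)-D(q_P\|q_{P^*}).\tag{4}$$
Taking a point mass at a maximum of $\beta$ shows that $t\le\bar t:=C_{\max}/\delta$.

Finally, surplus energy can be traded for rate. If $\|\beta\|_\infty\le K$, $\xi\ge0$ and $\langle\beta,P\rangle\ge B+\xi$, then
$$C_\beta(B)\ge I(P)+\frac{\xi}{2K}H(P).\tag{5}$$
To see this, mix $P$ with the unconstrained optimal input, giving the latter weight $\xi/(2K)$.

## III. Sampling Loss in Energy and Information

Write $r_m=(\log m/m)^{\lambda/(2\lambda+1)}$. We recall two standard results.

**Lemma 2** ([7, Thm. 1.8]). A local polynomial estimator satisfies $\sup_{\beta\in\Gamma^K}\mathbb E\|\hat\beta_m-\beta\|_\infty\lesssim r_m$.

Replacing this estimate by a nearest member of the compact class $\Gamma^K$ or $\Gamma^K_{\mathbb T}$ at most doubles its error. We may therefore assume that it lies in the class.

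**Lemma 3** (two fuzzy hypotheses, [7, Sec. 2.7.4]). Let $F$ be a functional, and consider two priors on a class of functions. Suppose $F\le F_0$ almost surely under the first, and $F\ge F_0+\xi$ with probability at least $7/8$ under the second. If the two laws of the samples are within total variation distance $1/2$, every estimator of $F$ has worst-case expected error at least $\xi/16$.

Throughout, $\psi$ is a smooth function supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. For a small constant $c>0$, put
$$N_0=\left\lceil(m/\log m)^{1/(2\lambda+1)}\right\rceil,\qquad a=cN_0^{-\lambda},\qquad\psi_j(x)=\psi(N_0x-j),\quad 0\le j<N_0 .$$
Then $a\asymp r_m$, and for large $m$,
$$\rho_j^2:=\frac{a^2}{\sigma^2}\sum_l\psi_j(x_l)^2\le\frac{2c^2}{\sigma^2}\log m.\tag{6}$$

### A. Energy Loss

**Theorem 4.** For every channel with input alphabet $[0,1]$ and every $0\le R<C_{\max}$, we have $\bar\Delta_{\mathsf E}(R)\asymp r_m$. The same holds with $\Gamma^K_{\mathbb T}$ in place of $\Gamma^K$.

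*Proof.* The upper bound follows from Lem. 2 and $|B_\beta(R)-B_{\hat\beta_m}(R)|\le\|\beta-\hat\beta_m\|_\infty$.

For the lower bound, choose $P$ and $\epsilon>0$ with $(1-\epsilon)I(P)\ge R$. By concavity, $(1-\epsilon)P+\epsilon\delta_x$ has rate at least $R$ for every $x$. Hence $\beta_j=K/2+a\psi_j$ satisfies $B_{\beta_j}(R)\ge K/2+\epsilon a$, whereas the constant function $K/2$ gives $K/2$.

The $\chi^2$-divergence of the uniform mixture over $j$ from the constant hypothesis is $N_0^{-2}\sum_j(e^{\rho_j^2}-1)$. By (6) it tends to zero if $c$ is small. Lem. 3 applies. ∎

Thus the bound $O(m^{-(\lambda+1)/(2\lambda+3)})$ in [2, Thm. 11] fails at every rate below capacity. Its proof uses the regression rate for smoothness $\lambda+1$ rather than $\lambda$. It also applies an estimate for a fixed input distribution to one that depends on the samples, which loses the logarithm.

### B. Information Loss

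The hard instances in Thm. 4 are nearly constant. Under a margin, such functions leave the energy constraint inactive, so they say nothing about the information loss. The following is our main result.

**Theorem 5.** Consider the phase channel with $0<B<K$. There is $\delta_0>0$ such that for each fixed $0<\delta\le\delta_0$, both $\bar\Delta_{\mathsf I}$ and $\bar\Delta_{\mathsf P}$ have the following order as $m\to\infty$.

| Case | Noise shape | Smoothness | Order of loss |
|---|---|---|---|
| 1 | $0<\nu\le1/4$ | $\lambda\ge3$ | $m^{-1/2}$ |
| 2 | $1/4<\nu<1/2$ | $\lambda\ge3$ | $m^{-(\lambda+1-2\nu)/(2\lambda+1)}$ |
| 3 | $1/2<\nu<2$ | $\lambda\ge2+2\nu$ | $m^{-\lambda/(2\lambda+1)}$ |
| 4 | $0<\nu<2$ | $\lambda<2+2\nu$ | $r_m$ |
| 4 | $\nu=2$ | any $\lambda$ | $r_m$ |

In the only remaining case, $\nu=1/2$ and $\lambda\ge3$, both losses are $O(m^{-\lambda/(2\lambda+1)})$ and $\Omega(m^{-\lambda/(2\lambda+1)}/\log m)$.

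**Theorem 6.** For the AWGN channel, $0<B<K$, and each sufficiently small fixed $\delta>0$, we have $\bar\Delta_{\mathsf I}\asymp\bar\Delta_{\mathsf P}\asymp r_m$.

The upper bounds hold for every $\delta>0$ and need no Lipschitz assumption on $C_\beta$. They are attained by designing the codebook for a reconstruction of $\beta$. The lower bounds hold for arbitrary estimators of the number $C_\beta(B)$.

## IV. Achievability

### A. Regularity of Optimal Inputs

This subsection concerns the phase channel. We begin with a difference-quotient estimate, valid for every $\nu$.

**Lemma 7.** If $f''$ is bounded, then $q=q_{P_f}$ satisfies $\|q'\|_2^2\le w_+\|f''\|_\infty$.

*Proof.* Translating an input does not change its mutual information. Apply (3) to the translates of $P_f$ by $z$ and by $-z$, add, and use (2):
$$\frac{\|q(\cdot+z)-q\|_2^2}{w_+}\le\langle2f-f(\cdot+z)-f(\cdot-z),P_f\rangle\le z^2\|f''\|_\infty .$$
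Divide by $z^2$ and let $z\to0$. ∎

Let $V_N$ be the de la Vallée Poussin kernel, $V_N[k]=\min\{1,(2-|k|/N)_+\}$.

**Proposition 8.** Let $\nu<1/2$ and $\|f^{(j)}\|_\infty\le L$ for $j\le3$. Then $P=P_f$ has a density $p$, and for all $N\ge1$,
$$\|p-V_N*p\|_1\lesssim N^{2\nu-1},\qquad\sum_{|k|<2N}|P[k]|^2\lesssim N^{(4\nu-1)_+}.\tag{7}$$
The constants depend only on $L$ and the channel.

*Proof.* Write $q=q_P$, $U=U_P$, $g=f-U$ and $S=\operatorname{supp}P$. With $\kappa(0)=+\infty$, define
$$v(x)=\int\kappa(x-y)\,P(dy).$$
This function is lower semicontinuous and equals $-w'*q'$ almost everywhere. We show that its essential total variation satisfies $\operatorname{TV}(v)\lesssim1$, and then deduce (7).

*Step 1: separating the nonlinear term.* For smooth $\alpha$ and $\phi$, let
$$G(\alpha,\phi)(x)=\int w'(x-y)\,(\alpha(y)-\alpha(x))\,\phi(y)\,dy .$$
The kernel is continuous in $x$. Its $x$-derivative is
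$$w''(x-y)(\alpha(y)-\alpha(x))-w'(x-y)\alpha'(x),$$
which is integrable. Using Cauchy–Schwarz and $\|\alpha(\cdot-z)-\alpha\|_2\le|z|\,\|\alpha'\|_2$, we get
$$\|G\|_1+\|G'\|_1\le\left(\int|z||w''(z)|\,dz+2\|w'\|_1\right)\|\alpha'\|_2\|\phi\|_2 .$$
The constant is finite because $\nu>0$. By density, the bound extends to $\alpha',\phi\in L_2$.

Take $\alpha=1/q$ and $\phi=q'$, as Lem. 7 permits. Then $U''=w'*(q'/q)=G-v/q$, so
$$g''=\frac{v-\omega}{q}\ \text{ a.e.},\qquad\omega:=q\,(G-f'').\tag{8}$$
The function $\omega$ is absolutely continuous, with $\|\omega'\|_1\lesssim1$.

*Step 2: on the support.* Every point of $S$ maximizes $g$, so the absolutely continuous function $g'$ vanishes on $S$. Hence $v=\omega$ almost everywhere on $S$.

Moreover, $v\le\omega$ at every point of $S$. Otherwise lower semicontinuity and (8) would give $g''>0$ almost everywhere near a maximum of $g$.

*Step 3: in a gap.* Let $J=(y_1,y_2)$ be a component of $\mathbb T\setminus S$. Put
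$$M_J=\max_{\bar J}\omega,\qquad\epsilon_J=\int_J|\omega'|+c_0|J|^2,\qquad b(x)=\frac{c_0}{2}(x-y_1)(y_2-x).$$
For each $y\in S$, Lem. 1 shows that $\kappa(\cdot-y)-b$ is convex on $J$ and continuous on $\bar J$ with values in $(-\infty,\infty]$. Integrating over $y$, we find that $v-b$ is convex on $J$ and bounded above by $\max\{v(y_1),v(y_2)\}$. By Step 2, this is at most $M_J$.

Therefore, on $J$,
$$v-\omega=\chi-\phi_J,\qquad\chi:=M_J-\omega+b,\qquad\phi_J:=M_J-v+b,$$
where $\phi_J$ is nonnegative and concave. The function $\chi$ is nonnegative, and both its supremum and its variation on $J$ are at most $\epsilon_J$.

Since $g'(y_1)=g'(y_2)=0$, (8) gives $\int_J\phi_J/q=\int_J\chi/q$. So the mean of $\phi_J$ is at most $(w_+/w_-)\epsilon_J$. A nonnegative concave function is at most twice its mean, and its extension by zero has variation at most twice its supremum. Hence
$$\operatorname{TV}\big((v-\omega)1_J\big)\le(3+4w_+/w_-)\,\epsilon_J .$$
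By Step 2, $v-\omega=\sum_J(v-\omega)1_J$ in $L_1$. Also $\sum_J\epsilon_J\le\|\omega'\|_1+c_0$. This proves $\operatorname{TV}(v)\lesssim1$. Since $v$ has mean zero, it follows that $\|v\|_\infty\lesssim1$.

*Step 4: the first bound.* We have $v[k]=\kappa[k]P[k]$. Hence $(V_{2N}-V_N)*P=Q*dv$, where
$$Q[k]=\frac{V_{2N}[k]-V_N[k]}{2\pi ik\,\kappa[k]}$$
for $N<|k|<4N$, and $Q[k]=0$ otherwise. By Lem. 1, these coefficients are $O(N^{2\nu-1})$ and their successive differences are $O(N^{2\nu-2})$. Split the integral at $|x|=1/N$ and use Cauchy–Schwarz and Parseval:
$$\|Q\|_1\lesssim N^{-1/2}\|Q\|_2+N^{1/2}\|(1-e^{2\pi ix})Q\|_2\lesssim N^{2\nu-1}.$$
Summing over $N,2N,4N,\dots$ shows that $P$ has a density and gives the first bound.

*Step 5: the second bound.* Let $\tilde v_M$ be the convolution of $P$ with the sum in Lem. 1(3). Parts 1 and 3 of that lemma give $|\tilde v_M|\lesssim v+c_0$, so $\|\tilde v_M\|_\infty\lesssim1$. By Parseval,
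$$\pi\sum_{0<|k|\le M}|k|\,|v[k]|^2=\left|\int\tilde v_M\,dv\right|\lesssim1 .$$
Thus $\sum_{k\ne0}|k|^{1-4\nu}|P[k]|^2\lesssim1$, which implies the second bound. ∎

### B. Design from a Reconstruction

The next lemma bounds the loss by the reconstruction error averaged over one fixed input, plus a quadratic term. On $\mathbb T$, let $\|\zeta\|_*^2=\sum_k|\zeta[k]|^2/w[k]^2$.

**Lemma 9.** Let $\beta\in\mathcal G_\delta$, and let $\hat\beta$ be Lipschitz with $\max\hat\beta\ge B+\delta/2$. Let $P^*$ and $\hat P$ attain $C_\beta(B)$ and $C_{\hat\beta}(B)$. Put $\zeta=\hat\beta-\beta$ and
$$\mathcal L=|C_{\hat\beta}(B)-C_\beta(B)|+(B-\langle\beta,\hat P\rangle)_+ .$$
Then $\mathcal L\lesssim\|\zeta\|_\infty$ for both channels. For the phase channel, also $\mathcal L\lesssim|\langle\zeta,P^*\rangle|+\|\zeta\|_*^2$.

*Proof.* Let $u=|\langle\zeta,P^*\rangle|$ and $\xi=(B-\langle\beta,\hat P\rangle)_+$. Since $\hat P$ is feasible for $\hat\beta$, we have $\xi\le|\langle\zeta,\hat P\rangle|$.

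Apply (4) to $\hat\beta$ with $P=P^*$, noting that its multiplier is at most $2\bar t$. Then apply (4) to $\beta$ with $P=\hat P$. This gives
$$-2\bar tu\le C_{\hat\beta}(B)-C_\beta(B)\le\bar t\xi-D(q_{\hat P}\|q_{P^*}).\tag{9}$$
The first claim follows.

For the second, (9) bounds the divergence by $\bar t(\xi+2u)$. Cauchy–Schwarz in the Fourier coefficients and (2) now give
$$\xi\le u+\|\zeta\|_*\|q_{\hat P}-q_{P^*}\|_2\le u+\tfrac12(\xi+2u)+w_+\bar t\,\|\zeta\|_*^2 .$$
So $\xi\le4u+2w_+\bar t\|\zeta\|_*^2$. Substituting in (9) finishes the proof. ∎

*Proof of the upper bounds in Thms. 5 and 6.* Let $\hat P$ attain $C_{\hat\beta_m}(B)$, or be a point mass if no input is feasible. Then $I(\hat P)=C_{\hat\beta_m}(B)$, so $\mathcal L$ dominates both losses. Also $\mathcal L\le C_{\max}+2K$ always.

Let $x^*$ maximize $\beta$, and put $\zeta=\hat\beta_m-\beta$. Lem. 9 applies unless $|\zeta(x^*)|>\delta/2$. With the estimator of Lem. 2, Markov's inequality gives $\mathbb E\mathcal L\lesssim r_m$. This settles Case 4 and Thm. 6.

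In the other cases $\nu<2$ and $\lambda\ge2+2\nu$, so $\lambda\ge3$. Let $n=m-1$, take an even integer $N\asymp m^{1/(2\lambda+1)}$, and use
$$\hat\beta_m(x)=\frac1n\sum_{j=0}^{n-1}T_jV_N(x-x_j).$$
Its error is
$$\zeta=(V_N*\beta-\beta)+\sum_{|k|<2N}V_N[k]\,(\alpha_k+z_k)\,e^{2\pi ikx}.$$
The aliasing terms are $\alpha_k=\sum_{j\ne0}\beta[k+jn]=O(n^{-\lambda})$. For large $m$, the noise terms $z_k$ are centered and orthogonal, with $\mathbb E|z_k|^2=\sigma^2/n$.

Jackson's theorem gives $\|V_N*\beta-\beta\|_\infty\lesssim N^{-\lambda}$ [16]. Hence $\mathbb E\zeta(x^*)^2\lesssim N^{-2\lambda}$, and the exceptional event contributes $O(N^{-2\lambda})$.

Put $\gamma=\min\{1/2,(1-2\nu)_+\}$. The target rate is $N^{-\lambda-\gamma}$. For the quadratic term, Lem. 1 and $\|\beta^{(\lambda)}\|_2\le K$ give
$$\mathbb E\|\zeta\|_*^2\lesssim N^{2+2\nu-2\lambda}+N^{3+2\nu}/n\lesssim N^{2+2\nu-2\lambda}\le N^{-\lambda-\gamma}.$$
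The last step uses $\lambda\ge3$ when $\nu<1/2$, and $\lambda\ge2+2\nu$ otherwise.

For the linear term, $V_N*\beta-\beta$ has no frequencies with $|k|\le N$, so it is orthogonal to $V_{N/2}*P^*$. Therefore
$$\mathbb E|\langle\zeta,P^*\rangle|\lesssim N^{-\lambda}\|P^*-V_{N/2}*P^*\|_1+Nn^{-\lambda}+n^{-1/2}\Big(\sum_{|k|<2N}|P^*[k]|^2\Big)^{1/2},$$
where $\|\cdot\|_1$ denotes the total variation norm of a measure.

If $\nu<1/2$, apply Prop. 8 to $f=t\beta$ with $t\le\bar t$. The right side is then
$$O\big(N^{-\lambda-1+2\nu}+N^{-\lambda-1/2+(2\nu-1/2)_+}\big)=O(N^{-\lambda-\gamma}).$$
If $\nu\ge1/2$, the trivial bounds $\|V_{N/2}\|_1\le3$ and $|P^*[k]|\le1$ give $O(N^{-\lambda})$. ∎

## V. Converse

By (4), any design satisfies $I(\hat P)-C_\beta(B)\le\bar t\,(B-\langle\beta,\hat P\rangle)_+$. Thus $I(\hat P)$ estimates $C_\beta(B)$ to within $1+\bar t$ times the design's shortfall. It suffices to prove lower bounds for estimating $C_\beta(B)$.

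All our examples start from a function $f$, possibly depending on $m$, such that
$$\max_{j\le\lambda}\|f^{(j)}\|_\infty\lesssim1,\qquad\max f-\langle f,P_f\rangle\gtrsim1,\qquad H(P_f)\gtrsim1.\tag{10}$$
Set $\beta_0=B+(f-\langle f,P_f\rangle)/t$, where $t$ is a large constant. Then $\langle\beta_0,P_f\rangle=B$, and (3) gives
$$C_\beta(B)\le I(P_f)\quad\text{whenever }\beta\le\beta_0.\tag{11}$$

Choose $t$ so that $\beta_0-B$ and its first $\lambda$ derivatives are at most $\frac12\min\{B,K-B\}$ in absolute value. Let $\delta_0$ be half the lower bound on $\max\beta_0-B$ supplied by (10). Each perturbation $\zeta$ below has $\|\zeta\|_\infty\to0$ and first $\lambda$ derivatives of size $O(c)$. So for small $c$ and large $m$, $\beta_0+\zeta$ is a nonnegative member of $\mathcal G_{\delta_0}$.

### A. A Narrow Cluster

For the phase channel, define
$$\mu(h)=\begin{cases}h^{1-2\nu},&\nu<1/2,\\ 1/\log(1/h),&\nu=1/2,\\ 1/4,&\nu>1/2.\end{cases}$$

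**Lemma 10.** For every small $h>0$ there is a trigonometric polynomial $f$ of degree two such that $P_f$ gives mass at least $\mu(h)$ to an interval of length $h$. The bounds (10) hold uniformly in $h$.

*Proof.* Let $\Lambda=\log(w_+/w_-)>0$, which bounds the oscillation of every $U_P$. For a constant $A\ge2\Lambda$ chosen below, consider
$$f_\theta(x)=A\cos4\pi x+\theta\cos2\pi x,\qquad0\le\theta\le\Lambda .$$
Write $P_\theta$ for $P_{f_\theta}$. The Kuhn–Tucker conditions give $f_\theta\ge\max f_\theta-\Lambda$ on $\operatorname{supp}P_\theta$, and hence $\cos4\pi x\ge1/2$ there. So the support lies in
$$J_0\cup J_1,\qquad J_0=[-\tfrac1{12},\tfrac1{12}],\quad J_1=[\tfrac5{12},\tfrac7{12}].$$

*Choosing the mass.* By symmetry and uniqueness, $P_\theta(J_1)=1/2$ at $\theta=0$. At $\theta=\Lambda$ we have $f_\theta(x-\frac12)-f_\theta(x)\ge\sqrt3\Lambda$ on $J_1$, so $P_\theta(J_1)=0$. Uniqueness and compactness make $P_\theta$ weakly continuous in $\theta$. Since $J_0$ and $J_1$ are separated, $P_\theta(J_1)$ is continuous too. We can therefore choose $\theta$ with $P_\theta(J_1)=\mu:=\mu(h)$.

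*Bounding the width.* Let $y_1\le y_2$ be the extreme points of the support in $J_1$, and put $\ell=y_2-y_1$. We show that $\ell\le h$, and may assume $\ell>0$. Write $U=U_{P_\theta}$. On $J_1$ we have $-f_\theta''\ge A$, and $f_\theta'=U'$ at $y_1$ and $y_2$. Thus
$$A\ell\le\int_{y_1}^{y_2}|U''|,\qquad|U''|\le w_-^{-1}\,|w'|*|w'|*P_\theta .$$

The kernel $|w'|*|w'|$ is $O(|z|^{2\nu-1})$, $O(\log(1/|z|))$ or $O(1)$, according as $\nu<1/2$, $\nu=1/2$ or $\nu>1/2$. Let $\Omega(\ell)$ be $\ell^{2\nu}$, $\ell\log(1/\ell)$ or $\ell$ in these three cases. Separating the mass in $J_0$ from the mass in $J_1$ gives
$$A\ell\le c_1\ell+c_1\mu\,\Omega(\ell),$$
where $c_1$ depends only on the channel. Take $A=\max\{2\Lambda,2c_1\}$. Then $\ell\le\mu\,\Omega(\ell)$. This gives $\ell\le h$ when $\nu\le1/2$, and is impossible for $\ell>0$ when $\nu>1/2$.

*Checking (10).* The derivative bounds are clear. Since $\cos4\pi x\ge1/2$ on the support, $|P_\theta[2]|\ge1/2$. By (2), $H(P_\theta)\ge w[2]^2/(4w_+)$.

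For $\nu>1/2$, the chosen $\theta$ is positive and independent of $h$, and $\max f_\theta-\langle f_\theta,P_\theta\rangle\ge\theta/4$.

For $\nu\le1/2$, this difference is continuous on $0\le\theta\le\Lambda$. It could vanish only if $P_\theta$ were supported on $\{0,1/2\}$. In that case $q_{P_\theta}'\notin L_2$, contrary to Lem. 7. So the difference is bounded away from zero. ∎

*Proof of the lower bounds in Cases 1–3 and at $\nu=1/2$.* Take $h=m^{-1/(2\lambda+1)}$, and let $f$ be given by Lem. 10. Let $y$ be a point of its interval, and set
$$\zeta(x)=c\,h^\lambda\,\psi\left(\frac12+\frac{x-y}{4h}\right).$$
Then $\langle\beta_0+\zeta,P_f\rangle\ge B+c\,h^\lambda\mu(h)$. By (5), (10) and (11),
$$C_{\beta_0+\zeta}(B)-C_{\beta_0}(B)\gtrsim h^\lambda\mu(h).$$
The divergence between the two laws of the samples is $O(c^2mh^{2\lambda+1})=O(c^2)$. For small $c$, Pinsker's inequality and Lem. 3 give a loss of order at least $h^\lambda\mu(h)$. This is the claim in Cases 2 and 3 and at $\nu=1/2$.

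For Case 1, repeat the argument with the constant perturbation $\zeta=c\,m^{-1/2}$. ∎

### B. Many Hidden Peaks

For Case 4 and the AWGN channel, we show that an input can be moved onto many scattered peaks at negligible cost in rate.

Let $P^0$ have density $1+\frac12\cos2\pi x$ for the phase channel, and be uniform for the AWGN channel. Take $f=U_{P^0}$. This function is smooth, and $P_f=P^0$ by the Kuhn–Tucker conditions.

In neither channel is $P^0$ the unconstrained optimal input, which is uniform for the phase channel and discrete for the AWGN channel [4]. So $H(P^0)>0$ and $f$ is nonconstant. As $P^0$ has full support, (10) holds.

Put $s=1+\nu$ for the phase channel with $\nu<2$. For the two Gaussian channels put $s=\lambda+1$. In Case 4 and Thm. 6 we then have $2s>\lambda$.

**Lemma 11.** Suppose a finite set $\Xi$ meets every interval of length $\eta$, where $\eta$ is small. Then some probability distribution $P$ on $\Xi$ satisfies
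$$|\langle f,P-P^0\rangle|+D(q_P\|q_{P^0})\lesssim\eta^{2s}.$$

*Proof.* If a smooth function $\phi$ is nonnegative on $\Xi$, its negative part satisfies $\int\phi_-\le\eta\|\phi'\|_1$.

*Phase channel.* Let $M=\lfloor1/(8\pi\eta)\rfloor$, and let $\phi$ be a real trigonometric polynomial of degree at most $M$ that is nonnegative on $\Xi$. Bernstein's inequality gives $\int\phi_-\le\frac14\|\phi\|_1$. Therefore
$$\langle\phi,P^0\rangle\ge\tfrac12\int\phi_+-\tfrac32\int\phi_-\ge0 .$$
By Farkas' lemma, a nonnegative measure $P$ on $\Xi$ has $P[k]=P^0[k]$ for $|k|\le M$. It is a probability measure. Since $f$ is smooth, $|\langle f,P-P^0\rangle|\lesssim M^{-2s}$.

Let $F_M\ge0$ be the Fejér kernel. For every $k_0$,
$$\sum_k\Big(1-\frac{|k-k_0|}{M}\Big)_+|P[k]|^2\le\iint F_M(x-y)\,P(dx)P(dy)\le\sum_k|P^0[k]|^2\le2 .$$
So $|P[k]|^2$ sums to $O(1)$ over any $M$ consecutive frequencies. By (2) and Lem. 1,
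$$D(q_P\|q_{P^0})\lesssim\sum_{|k|>M}w[k]^2|P[k]|^2\lesssim M^{-2s}.$$

*AWGN channel.* For algebraic polynomials of degree at most $M$, the Markov and Nikolskii inequalities give $\|\phi'\|_1\lesssim M^4\|\phi\|_1$ [16]. The same argument yields $P$ on $\Xi$ that matches the first $M\asymp\eta^{-1/4}$ moments of $P^0$. By Jackson's theorem, $\langle f,P-P^0\rangle$ decays faster than any power of $M$.

Let $\varphi$ be the standard normal density. For a compactly supported signed measure $\pi$, we have the identity (cf. [14])
$$\int\frac{(\varphi*\pi)^2}{\varphi}=\sum_{l\ge0}\frac1{l!}\Big(\int u^l\,d\pi\Big)^2.\tag{12}$$
By Jensen's inequality, $q_{P^0}$ is at least a constant times the $\mathcal N(1/2,\tau^2)$ density. Bounding the divergence by the $\chi^2$-divergence and using (12),
$$D(q_P\|q_{P^0})\lesssim\sum_{l>M}\frac{(2\tau)^{-2l}}{l!}.$$
This also decays faster than any power of $M$. ∎

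*Proof of the lower bounds in Case 4 and Thm. 6.* Fix $\epsilon>0$ with $2s(1-2\epsilon)>\lambda$, and let $d=\lfloor\epsilon\log_8N_0\rfloor$.

*The priors.* Lagrange interpolation gives $\phi(1)=\sum_{l=0}^d\gamma_l\,\phi(-l/d)$ for all polynomials of degree at most $d$, where
$$|\gamma_l|=\prod_{j\ne l}\frac{d+j}{|j-l|}\le\binom{2d}{d}\binom dl .$$
Put $\Sigma=\sum_l(\gamma_l)_+=1+\sum_l(\gamma_l)_-$, so that $\Sigma\le8^d\le N_0^{\epsilon}$. The probability measures
$$\pi_0=\frac1\Sigma\sum_l(\gamma_l)_+\delta_{-l/d},\qquad\pi_1=\frac1\Sigma\Big(\delta_1+\sum_l(\gamma_l)_-\delta_{-l/d}\Big)$$
have the same first $d$ moments. Let $\beta=\beta_0+a\sum_j\theta_j\psi_j$, where the $\theta_j$ are i.i.d. from $\pi_0$ or from $\pi_1$.

*Separation.* Under $\pi_0$ we have $\beta\le\beta_0$, so (11) gives $C_\beta(B)\le I(P^0)$.

Under $\pi_1$, let $\Xi$ be the set of midpoints of the cells $[j/N_0,(j+1)/N_0]$ with $\theta_j=1$. With probability at least $1-N_0\exp(-N_0^\epsilon)$, every run of $\lceil N_0^{2\epsilon}\rceil$ consecutive cells contains such a cell. On this event Lem. 11 applies with $\eta=4N_0^{2\epsilon-1}$, and $\eta^{2s}=o(a)$. By (1), the resulting $P$ satisfies
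$$I(P)=I(P^0)+o(a),\qquad\langle\beta,P\rangle=B+a+o(a).$$
Now (5) gives $C_\beta(B)-I(P^0)\gtrsim a$.

*Indistinguishability.* The samples in cell $j$ reduce to a sufficient statistic with law $\mathcal N(\rho_j\theta_j,1)$, and different cells are independent. By Cauchy–Schwarz and (12), the squared $L_1$ distance between the two mixtures in cell $j$ is at most
$$4\sum_{l>d}\frac{\rho_j^{2l}}{l!}\le4\sum_{l>d}\Big(\frac{e\rho_j^2}{d}\Big)^l .$$
Since $d\asymp\log m$, (6) lets us choose $c$ so that $e\rho_j^2/d\le8^{-4/\epsilon}$. The last sum, with its factor $4$, is then at most $8N_0^{-4}$. Summing over cells, the two laws of the samples are within total variation distance $O(1/N_0)$. Lem. 3 gives a loss of order at least $a\asymp r_m$. ∎

## VI. Conclusion

With Gaussian sample noise, the minimax energy loss below capacity has order $r_m$ for every channel. Under a small fixed energy margin, the information loss has this order for the AWGN channel, so deducing it from the energy loss gives the right rate there.

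For the phase channel with periodic harvesting functions and $\lambda\ge3$, that deduction loses a power of $m$ whenever $\nu<1/2$. The optimal input is then spread out enough to average the reconstruction error. For $\nu\le1/4$, the loss has the same order as if the harvesting function were known up to an additive constant.

We have not closed the factor $\log m$ at $\nu=1/2$, $\lambda\ge3$. Our faster upper bounds also use periodicity, and we make no claim about them for harvesting functions with a discontinuity or corner at the endpoints.

## Appendix

*Proof of Lemma 1.* Up to a positive constant, $w[k]$ is the density of the symmetric $\nu$-stable law evaluated at $2\pi\tau k$. This density is positive, and it is Gaussian when $\nu=2$. For $\nu<2$ it has an asymptotic expansion $\sum_{j\ge1}a_j|x|^{-1-j\nu}$ at infinity, with $a_1>0$ [17, Ch. 2]. The claims about $w[k]$ follow.

Let $\nu<1/2$. For some finite $j_0$ and all $k\ge1$,
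$$\kappa[k]=4\pi^2k^2w[k]^2=\sum_{j=2}^{j_0}b_jk^{-j\nu}+O(k^{-4}),\qquad b_2>0 .$$
This gives part 2. For part 3, bound the terms with $k\le1/|x|$ in absolute value, and apply summation by parts to the rest.

For part 1, the $O(k^{-4})$ remainder contributes a $C^2$ function. For $\alpha>0$, the series $\sum_{k\ge1}k^{-\alpha}\cos2\pi kx$ is smooth on $\mathbb T\setminus\{0\}$. Near $0$ it equals a smooth function plus a constant multiple of $|x|^{\alpha-1}$, with an extra factor $\log|x|$ if $\alpha$ is an odd integer. The constant is positive for $0<\alpha<1$. These facts follow from the expansion of the polylogarithm at $1$ [18, Sec. 25.12].

The term $j=2$ therefore dominates. For some $c_2>0$, as $x\to0$,
$$\kappa(x)\sim c_2|x|^{2\nu-1},\qquad\kappa''(x)\sim c_2(1-2\nu)(2-2\nu)|x|^{2\nu-3}.$$
Both functions are continuous away from $0$, so part 1 holds for large $c_0$. ∎
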